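# The Deficiency of Scanning a Poisson Random Field for a Local Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local signal in sequencing data is usually sought by maximizing a Poisson log likelihood ratio over location. We ask how much additional data this scan needs to match the most powerful test, and how large that amount can be. We consider a homogeneous marked Poisson field at high coverage and a signal of known shape at a uniformly distributed location. The kernel of the signal is compactly supported, piecewise Lipschitz and nonlattice, and it has exponential moments and at least one jump, with jumps not too closely spaced. When the limiting power lies strictly between the level $\alpha$ and one, the scan needs a constant amount $\Delta$ of extra Kullback–Leibler information, and $\Delta<1$ for every such kernel and every level. The constant is a sum of two terms. The first depends only on the local field and has an explicit integral formula. It is less than $1-\gamma$, where $\gamma$ is Euler's constant, and for symmetric signals it exceeds $\gamma-\frac12$. The second depends only on $\alpha$ and is asymptotic to $\alpha/2$ at small levels. The constants $1$, $1-\gamma$ and $\gamma-\frac12$ cannot be improved, even within the mixture model for insert lengths.

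## 1. Introduction

Searches of a long record for a short anomalous stretch arise in linkage analysis, brain imaging and DNA sequencing. They are usually carried out by computing a log likelihood ratio at every location and reporting the largest value. The false positive rate of such a scan is well understood; see Siegmund and Yakir (2000), Chan and Zhang (2007) and Fang and Siegmund (2016).

Less is known about what is lost by using only the maximum. For a uniformly distributed location, the Neyman–Pearson test uses the average of the likelihood ratios. Siegmund (2001) and Chan (2009) report numerical gains from averaging. Chan and Walther (2013) and Rivera and Walther (2013) determine which versions of the two statistics attain the detection boundary when the width of the signal is unknown. Sharpnack and Arias-Castro (2016) find the limiting power of Gaussian scans. For a signal of known shape, results of this order cannot separate the two tests, because their limiting powers agree.

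Our starting point is the work of Zhang, Yakir, Xia and Siegmund (2014), who describe signals in sequencing data by a general kernel acting on a Poisson field. In their Section 6.7 the benchmark for power is the scan built from the true parameters, and they note that they do not know whether it is best. Their framework suggests a broader question. A signal may consist of many barely informative reads or of a few decisive ones, and the peaks of the likelihood look very different in the two cases. *Over all kernels, how far from optimal can the scan be?*

We measure the distance by the deficiency of Hodges and Lehmann (1970), the extra coverage needed to match the best test. For homogeneous fields and known, discontinuous, nonlattice kernels satisfying the conditions of Section 2.2, this extra coverage carries asymptotically
$$
\Delta=\Big\{\log \mathbb E\frac MS-\mathbb E\log\frac MS\Big\}+d(\alpha)
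$$
nats of information. Here $M/S$ is the ratio of the maximum to the integral of the local likelihood ratio, whose mean already appears in the p-value approximations of Zhang et al. Our main result is that the term in braces is always below $1-\gamma\approx0.423$, that for symmetric signals it is above $\gamma-\frac12\approx0.077$, and that $\Delta<1$.

Several ingredients are known. The representation through $M/S$ is due to Siegmund and Yakir (2000); see also Dieker and Yakir (2014), and Engelke and Ivanovs (2016) for Lévy processes. Stable limits for averages of independent likelihood ratios or random exponentials appear in Burnashev and Begmatov (1990) and Ben Arous, Bogachev and Molchanov (2005). Burnaev and Golubev (2017) compare maximum and Bayes tests for independent Gaussian channels. The number $\gamma-\frac12$ occurs in sequential detection, as the normalized gap between the stationary delays of the CUSUM and Shiryaev–Roberts rules for Brownian motion (Shiryaev, 1963; Pollak and Siegmund, 1985). To our knowledge, the expansion for Poisson fields, the formula for a general local field, and the universal bounds are new.

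Section 2 describes the models and Section 3 states the results. Section 4 evaluates and bounds the term in braces. Section 5 derives the expansion of the power. Section 6 treats $d(\alpha)$ and the extreme cases, and Section 7 contains a discussion.

## 2. Models and Test Statistics

### 2.1 A mixture model for insert lengths

Take as unit of length the window in which a structural variant affects insert lengths. Read pairs occur at rate $\rho$, and each carries a standardized insert length $y$, which is standard normal in the absence of a variant. A variant of size $w\ne0$, carried by a fraction $r\in(0,1]$ of the genomes, multiplies the intensity inside the window by $e^{g(y)}$, where
$$
g(y)=\log\big(1-r+re^{wy-w^2/2}\big). \tag{2.1}
$$
This is the model of Section 3.1 of Zhang et al.

### 2.2 General framework and notation

Under the null distribution $\mathbb P$, let $N(dt,dy)$ be a Poisson field with intensity $\rho\,dt\,\mu(dy)$. Here $t\in\mathbb R$, $\mu$ is a probability distribution of marks, and $\rho$ is the coverage. Under $\mathbb P_s$ the intensity is multiplied by $e^{k(t-s,y)}$. Writing $\iint$ for integration against $dt\,\mu(dy)$, the log likelihood ratio is
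$$
\ell_s=\int k(t-s,y)\,N(dt,dy)-\rho\iint(e^k-1).
$$
Under $\mathbb P_s$ it has mean $\rho J$ and variance $\rho\sigma^2$, where
$$
J=\iint(ke^k-e^k+1),\qquad \sigma^2=\iint k^2e^k .
$$
We make three assumptions about the measurable kernel $k$.

**(A1)** The kernel vanishes for $t\notin[0,1)$. For each $y$ it is right continuous in $t$ and Lipschitz between points $\tau_1(y)<\tau_2(y)<\cdots$, whose number is bounded in $y$. Let $k_j^\pm(y)$ be its one-sided limits at $\tau_j(y)$, and let $K(y)$ be the Lipschitz constant plus $\sum_j|k_j^+-k_j^-|$. Then $\int e^{pK}d\mu<\infty$ for all $p$, and $\mu\{\min_j(\tau_{j+1}-\tau_j)\le\epsilon\}=O(\epsilon)$.

**(A2)** With positive $\mu$-probability, $k_j^+\ne k_j^-$ for some $j$.

**(A3)** There is no $\xi\neq0$ for which $\xi k\in2\pi\mathbb Z$ almost everywhere.

The location $s$ is uniform on $[0,m]$, with $m$ an integer, and power means power averaged over $s$. We compare the tests that reject for large values of
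$$
\Lambda=\frac1m\int_0^me^{\ell_s}ds,\qquad \sup_{0\le s\le m}\ell_s,\qquad \max_{1\le i\le m}\int_{i-1}^ie^{\ell_s}ds .
$$
The first is most powerful, the second is the scan, and we call the third the block test. Each has exact level $\alpha\in(0,1)$, with randomization on ties. Their powers are $\pi^*(\rho,m)$, $\pi^{\rm sc}(\rho,m)$ and $\pi^{\rm bl}(\rho,m)$.

Put
$$
\psi(\theta)=\sum_j\int\Big\{e^{(1-\theta)k_j^++\theta k_j^-}-(1-\theta)e^{k_j^+}-\theta e^{k_j^-}\Big\}d\mu . \tag{2.2}
$$
Let $X$ and $\hat X$ be independent Lévy processes with $\log\mathbb Ee^{\theta X_1}=\psi(\theta)$ and $\log\mathbb Ee^{\theta\hat X_1}=\psi(1-\theta)$. Set $X_{-v}=\hat X_v$ for $v>0$. This two-sided process is the *local field*. It is the limit under $\mathbb P_s$ of $\ell_{s+v/\rho}-\ell_s$. Define
$$
M=\sup_{v\in\mathbb R}e^{X_v},\qquad S=\int_{\mathbb R}e^{X_v}dv,\qquad H=\mathbb E\frac MS,\qquad D=\log H-\mathbb E\log\frac MS .
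$$

We call the signal *symmetric* if $\psi(\theta)=\psi(1-\theta)$. This holds whenever reversing the genome leaves the model unchanged, since reversal interchanges $k_j^+$ and $k_j^-$. The mixture model has $k=g(y)1_{[0,1)}(t)$. It satisfies (A1)–(A3) and is symmetric.

### 2.3 A paired-end model for deletions

The deletion model in Section 3.3 of Zhang et al. combines coverage, bracketing pairs and hanging pairs. A truncated version fits our framework. Suppose that the read rate is constant and that the carrier fraction and hanging probability lie in $(0,1)$. Suppose that the insert density is supported on a bounded interval, on which it is bounded away from zero and infinity, and discard pairs whose mapped length falls outside that interval. The mark is the insert length, or the strand of a hanging read.

The kernel is then bounded, compactly supported and piecewise Lipschitz, with at most four jumps. Two jumps are within $\epsilon$ of each other only for a set of insert lengths of measure $O(\epsilon)$. The continuously varying score of the hanging pairs gives (A3). Reflecting about the center of the deletion and exchanging the strands shows that the signal is symmetric.

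## 3. The Deficiency of the Scan

Let $\rho,m\to\infty$ in such a way that
$$
\frac{\rho J-\log m}{\sigma\sqrt\rho}\to z\in\mathbb R, \tag{3.1}
$$
and put $c=\Phi'(z)/(\sigma\sqrt\rho)$, where $\Phi$ is the standard normal distribution function.

Let $Z$ have the shifted Landau distribution given by
$$
\mathbb Ee^{-\theta Z}=\exp\{\theta\log\theta-(1-\gamma)\theta\},\qquad\theta>0. \tag{3.2}
$$
Let $q_\alpha$ be its $1-\alpha$ quantile, and define
$$
\lambda=-\log(1-\alpha),\qquad d(\alpha)=-\log\lambda-\mathbb E(Z\mid Z\le q_\alpha).
$$

**Theorem 1.** *Assume (A1)–(A3) and (3.1). All three powers tend to $\alpha+(1-\alpha)\Phi(z)$. If $h\ge0$ is fixed and $\log(m'/m)\to\omega\in\mathbb R$, then*
$$
\pi^*(\rho,m)-\pi^{\rm sc}(\rho+h,m')=(1-\alpha)\,c\,\{\Delta+\omega-hJ+o(1)\},\qquad \Delta=D+d(\alpha).
$$
*The same expansion holds for the block test, with $d(\alpha)$ in place of $\Delta$.*

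Thus the scan matches the best test when its coverage is raised by $\Delta/J$, which supplies $\Delta$ additional nats. It also does so when the region searched is shortened by the factor $e^{\Delta}$.

Let $V=\sup_{v\ge0}X_v$ and $\hat V=\sup_{v\ge0}\hat X_v$, with characteristic functions $\chi$ and $\hat\chi$. The next result is not restricted to exponents of the form (2.2).

**Theorem 2.** *Let $X$ be a nonzero Lévy process whose exponent $\psi$ is finite on $\mathbb R$, with $\psi(1)=0$, and define the two-sided process as above. Then*
$$
D=1-\gamma-\frac1{2\pi}\int_{\mathbb R}\left\{\Big(\frac{\pi\xi}{\sinh\pi\xi}\Big)^2\log|\chi(\xi)\hat\chi(\xi)|+1-\operatorname{Re}\big[\chi(\xi)\overline{\hat\chi(\xi)}\big]\right\}\frac{d\xi}{\xi^2}, \tag{3.3}
$$
*and $0\le D<1-\gamma$. In the symmetric case $D\ge\gamma-\frac12$, with equality only for Brownian motion with drift.*

**Theorem 3.** *For $0<\alpha<1$ we have $0<d(\alpha)<\gamma$. Moreover $d(\alpha)=\alpha/2+O(\alpha^2\log^2\alpha)$ as $\alpha\to0$, and $d(\alpha)\to\gamma$ as $\alpha\to1$.*

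**Corollary.** *Under (A1)–(A3) we have $0<\Delta<1$. For symmetric signals, $\gamma-\frac12<D<1-\gamma$ and $\Delta>\gamma-\frac12$. None of these bounds can be improved. All except the lower bound zero are approached within the mixture model (2.1).*

## 4. Moments of the Local Field

In this section $X$ is as in Theorem 2. Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line, and $\operatorname{osc}$ denotes oscillation.

The oscillation of $X$ on a bounded interval has all exponential moments. Strict convexity gives $\psi(1/2)<0$. Doob's inequality for $\exp\{X_v/2-|v|\psi(1/2)\}$, on each half-line, then gives
$$
\mathbb P\{X_v>-\kappa|v|\text{ for some }|v|\ge L\}\le2e^{-\kappa L}. \tag{4.1}
$$
Also $\mathbb P(V>v)\le e^{-v}$, and likewise for $\hat V$. The bounds
$$
S\ge\exp(-\operatorname{osc}_{[0,1]}X),\qquad S^{1/2}\le\sum_j\sup_{[j,j+1]}e^{X/2}
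$$
show that $S$ has all negative moments and a moment of order $1/2$. The same is true of the integrals over the two half-lines.

We use two classical facts of fluctuation theory (Kyprianou, 2014, Chapter 6). Spitzer's identity states that, for an independent exponential time $e_q$ of rate $q$,
$$
\log\mathbb E\exp\Big(\theta\sup_{v\le e_q}X_v\Big)=\int_0^\infty e^{-qt}\,\mathbb E\big(e^{\theta X_t^+}-1\big)\frac{dt}t . \tag{4.2}
$$
Letting $q\to0$ shows that $V$ is infinitely divisible, with no drift and with Lévy measure $\nu(dy)=\int_0^\infty\mathbb P(X_t\in dy)\,dt/t$ on $y>0$. Define $\hat\nu$ in the same way.

Fristedt's formula states that the ascending ladder height exponent of a Lévy process $\zeta$ is proportional to
$$
\exp\int_0^\infty\!\int_{(0,\infty)}(e^{-y}-e^{-\theta y})\,\mathbb P(\zeta_t\in dy)\frac{dt}t .
$$
Since $\mathbb P(-\hat X_t\in dy)=e^y\,\mathbb P(X_t\in dy)$, it follows that
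$$
\phi(\theta)=\frac1{\mathbb Ee^{(1-\theta)V}}=\exp\int\big(1-e^{(1-\theta)y}\big)\nu(dy)
$$
is the ladder height exponent of $-\hat X$. So $\phi$ is a Bernstein function, with $\phi(0)=0$ and $\phi(1)=1$. The same holds for $\hat\phi(\theta)=1/\mathbb Ee^{(1-\theta)\hat V}$, the ladder height exponent of $-X$.

### 4.1 The mean of $M/S$

For an interval $\mathcal I\ni0$ of length at least one, let $M_{\mathcal I}$ and $S_{\mathcal I}$ be the supremum and the integral of $e^X$ over $\mathcal I$. Considering where the supremum occurs gives
$$
\frac{M_{\mathcal I}}{S_{\mathcal I}}\le\sum_{j\in\mathbb Z}\exp\big(\operatorname{osc}_{[j-1,j+2]}X\big)\,1\Big\{\sup_{[j,j+1]}X\ge0\Big\}.
$$
The right side is integrable, by (4.1) and the Cauchy–Schwarz inequality. In particular $H<\infty$.

Under the measure $e^{X_s}d\mathbb P$, the process $X_{s+\cdot}-X_s$ on $[-s,t-s]$ has the law of the two-sided process. Dominated convergence therefore gives
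$$
\frac1t\,\mathbb E\sup_{[0,t]}e^{X}=\frac1t\int_0^t\mathbb E\frac{M_{[-s,t-s]}}{S_{[-s,t-s]}}\,ds\to H .
$$
Consequently $q\,\mathbb E\exp(\sup_{v\le e_q}X_v)\to H$ as $q\to0$.

Put $p_t=\mathbb P(X_t>0)+\mathbb P(\hat X_t\ge0)$, which decays exponentially. Then $\mathbb E(e^{X_t^+}-1)=1-p_t$. By (4.2) and Frullani's formula $\log q=\int_0^\infty(e^{-t}-e^{-qt})\,dt/t$,
$$
\log H=\int_0^\infty(e^{-t}-p_t)\frac{dt}t .
$$
For $0<\theta<1$ we also have $\log\{-\psi(\theta)\}=\int_0^\infty(e^{-t}-\mathbb Ee^{\theta X_t})\,dt/t$, and
$$
\mathbb Ee^{\theta X_t}-p_t=\mathbb E\big(e^{\theta X_t^+}-1\big)+\mathbb E\big(e^{(1-\theta)\hat X_t^+}-1\big).
$$
Subtraction identifies $H$ as the constant in the Wiener–Hopf factorization:
$$
-\psi(\theta)=H\,\phi(1-\theta)\,\hat\phi(\theta). \tag{4.3}
$$
This extends analytically to the strip $0<\operatorname{Re}\theta<1$, and by continuity to its boundary.

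### 4.2 The mean of $\log S$

For a Bernstein function $\phi$ and $\operatorname{Re}\theta>0$, let
$$
\Gamma_\phi(\theta)=\frac{e^{-\gamma_\phi\theta}}{\phi(\theta)}\prod_{n\ge1}\frac{\phi(n)\,e^{\theta\phi'(n)/\phi(n)}}{\phi(n+\theta)},\qquad
\gamma_\phi=\lim_{n\to\infty}\Big\{\sum_{j\le n}\frac{\phi'(j)}{\phi(j)}-\log\phi(n)\Big\}.
$$
Then $\Gamma_\phi(\theta+1)=\phi(\theta)\Gamma_\phi(\theta)$, $\Gamma_\phi(1)=1$ and $\Gamma_\phi'(1)=-\gamma_\phi$.

We use Theorem 2.4(1) of Patie and Savov (2018). It says that if a Lévy process $\zeta$ has the Wiener–Hopf factorization $\log\mathbb Ee^{\theta\zeta_1}=-\phi_+(-\theta)\phi_-(\theta)$ on the imaginary axis, with $\phi_-(0)>0$, then
$$
\mathbb E\Big(\int_0^\infty e^{-\zeta_v}dv\Big)^{\theta-1}=\phi_-(0)\,\frac{\Gamma(\theta)\,\Gamma_{\phi_-}(1-\theta)}{\Gamma_{\phi_+}(\theta)},\qquad0<\operatorname{Re}\theta<1 .
$$

Write $S=I+\hat I$, where $I=\int_0^\infty e^{X_v}dv$. For $\zeta=-X$, (4.3) gives $\phi_+=H\hat\phi$ and $\phi_-=\phi(1+\cdot)$. By analytic continuation, in a strip around the imaginary axis,
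$$
\mathbb EI^\theta=H^{-\theta}\,\Gamma(1+\theta)\,\frac{\Gamma_\phi(1-\theta)}{\Gamma_{\hat\phi}(1+\theta)}. \tag{4.4}
$$
The formula for $\hat I$ has $\phi$ and $\hat\phi$ interchanged. Hence $\mathbb E(I/\hat I)^\theta=\Gamma(1+\theta)\Gamma(1-\theta)$, which is the Mellin transform of a ratio of independent unit exponentials. So $I/S$ is uniform on $(0,1)$, as one expects of a posterior probability for a location parameter with flat prior.

It follows that $\mathbb E\log S=1+\mathbb E\log I$. Differentiating (4.4) at zero, and using $\log M=\max(V,\hat V)$, we obtain
$$
D=1-\gamma+\gamma_\phi+\gamma_{\hat\phi}-\mathbb E\max(V,\hat V). \tag{4.5}
$$
Finally, $\phi'(j)/\phi(j)=\int ye^{(1-j)y}\nu(dy)$ and $\phi(n+1)/\phi(n)\to1$. Summing the geometric series gives
$$
\gamma_\phi=\int\Big(\frac y{1-e^{-y}}-1\Big)\nu(dy). \tag{4.6}
$$

### 4.3 Proof of Theorem 2

We have
$$
\frac y{1-e^{-y}}-1=\frac y2+\frac12\Big(y\coth\frac y2-2\Big),\qquad
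y\coth\frac y2-2=\int_{\mathbb R}\frac{\pi(1-\cos\xi y)}{\sinh^2\pi\xi}\,d\xi .
$$
For the second identity, expand $\sinh^{-2}\pi\xi=4\sum_{n\ge1}ne^{-2\pi n|\xi|}$. Both sides then equal $4\sum_{n\ge1}y^2/(y^2+4\pi^2n^2)$.

Since $\int y\,\nu(dy)=\mathbb EV$ and $\int(1-\cos\xi y)\,\nu(dy)=-\log|\chi(\xi)|$, formula (4.6) becomes
$$
\gamma_\phi=\frac12\mathbb EV-\frac12\int_{\mathbb R}\frac{\pi\log|\chi(\xi)|}{\sinh^2\pi\xi}\,d\xi .
$$
The formula $|y|=\pi^{-1}\int(1-\cos\xi y)\,\xi^{-2}d\xi$ gives
$$
\mathbb E\max(V,\hat V)=\frac12\mathbb E(V+\hat V)+\frac1{2\pi}\int_{\mathbb R}\big(1-\operatorname{Re}[\chi\overline{\hat\chi}]\big)\frac{d\xi}{\xi^2}.
$$
Substitution in (4.5) proves (3.3).

Both bounds now follow from one monotonicity property of the integrand. A Bernstein function vanishing at zero can be written
$$
\phi(\theta)=\theta\Big(\beta+\int_0^\infty e^{-\theta y}\,\Pi(y,\infty)\,dy\Big), \tag{4.7}
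$$
with $\beta\ge0$ and $\Pi$ its Lévy measure. Therefore $|\phi(1-i\xi)|\le|1-i\xi|$. Since $\chi(\xi)=1/\phi(1-i\xi)$, the quantity $p(\xi)=|\chi(\xi)\hat\chi(\xi)|$ satisfies
$$
(1+\xi^2)^{-1}\le p(\xi)\le1 .
$$

Let $a=(\pi\xi/\sinh\pi\xi)^2$ and $B_\xi(p)=a\log p+1-p$. The expression in braces in (3.3) is at least $B_\xi(p(\xi))$, with equality in the symmetric case. For $\xi\ne0$,
$$
1/a\ge1+\pi^2\xi^2/3>1+\xi^2 .
$$
Thus $B_\xi'(p)=a/p-1$ is negative throughout the possible range of $p$, and
$$
0=B_\xi(1)\le B_\xi\big(p(\xi)\big)\le B_\xi\big((1+\xi^2)^{-1}\big). \tag{4.8}
$$

The first inequality gives $D\le1-\gamma$. Equality would force $|\chi|\equiv1$, hence $\nu=0$ and $X_t\le0$. This is impossible for a nonzero process with $\mathbb Ee^{X_t}=1$. Jensen's inequality gives $D\ge0$.

In the symmetric case, the second inequality in (4.8) says that $D$ is at least its value for $\psi(\theta)=\theta^2-\theta$. For this Brownian motion $V$ and $\hat V$ are unit exponentials, $\phi(\theta)=\theta$ and $\gamma_\phi=\gamma$. So (4.5) gives the value $1-\gamma+2\gamma-\frac32=\gamma-\frac12$.

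Equality requires $|\phi(1-i\xi)|=|1-i\xi|$ for all $\xi$. The Riemann–Lebesgue lemma then gives $\beta=1$ in (4.7). Since $\phi(1)=1$, it follows that $\phi(\theta)=\theta$, and $\psi$ is quadratic by (4.3). ∎

## 5. The Probability of Missing a Signal

We now assume (A1)–(A3) and (3.1). Put $x=\log(mc\rho)$ and
$$
Y_i=\rho e^{-x}\int_{i-1}^ie^{\ell_t}dt,\qquad U_i=e^{-x}\sup_{i-1\le t\le i}e^{\ell_t}.
$$
Then $\Lambda=c\sum_{i\le m}Y_i$. Under $\mathbb P$ the pairs $(Y_i,U_i)$ are stationary and 1-dependent.

Let $\bar{\mathbb P}$ be the law under which $s$ is uniform on $(0,1)$ and $N$ follows $\mathbb P_s$. Its likelihood ratio is $mcY_1$. So for any nonnegative function $\Xi$ of the data,
$$
m\,\mathbb E\,\Xi=c^{-1}\,\bar{\mathbb E}(\Xi/Y_1). \tag{5.1}
$$
Call an event *negligible* if its $\bar{\mathbb P}$-probability is $O(\rho^{-2/3})$, which is $o(c)$.

### 5.1 Localization

**Lemma 1.** *Under $\bar{\mathbb P}$, on an enlarged probability space, there are a copy of the local field $X$ and variables $G$ and $T$, with $G$ independent of $(T,X)$, having the following properties.*

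*(a) Outside a negligible event,*
$$
\log Y_1=G+T+\log S+o(1),\qquad\log U_1=G+T+\log M+o(1),\qquad\max(Y_2,U_2)\le U_1/\rho,
$$
*where the $o(1)$ terms are bounded by a nonrandom null sequence.*

*(b) $\bar{\mathbb E}|T|=O(\log^2\rho)$, and $G/(\sigma\sqrt\rho)$ converges in law to $N(z,1)$. For each $\eta>0$, uniformly in $t$,*
$$
\sigma\sqrt\rho\;\bar{\mathbb P}(t\le G<t+\eta)=\eta\,\Phi'\Big(z-\frac t{\sigma\sqrt\rho}\Big)+o(1).
$$

*(c) $\bar{\mathbb E}(1+U_1/Y_1;\mathcal B)=o(c)$ for every negligible event $\mathcal B$.*

*Proof.* Put $\epsilon=\rho^{-1}\log^2\rho$.

*Oscillations.* On an interval $\mathcal I$ of locations, $\operatorname{osc}_{\mathcal I}\ell\le\int b\,dN$, where $b(t,y)$ is the total variation of $k(t-\cdot,y)$ on $\mathcal I$. We have $|k|\le K$, $b\le K$ and $\int b\,dt\le K|\mathcal I|$. The exponential formula for Poisson integrals gives, for every coverage $\rho$ and every $p>0$,
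$$
\mathbb E_s\operatorname{osc}_{\mathcal I}\ell\le C\rho|\mathcal I|,\qquad\mathbb E_s\exp(p\operatorname{osc}_{\mathcal I}\ell)\le\exp(C_p\,\rho|\mathcal I|). \tag{5.2}
$$
Divide $[0,1]$ into $\lceil\rho\rceil$ equal intervals $\mathcal I$. Then $U_1/Y_1\le2\max_{\mathcal I}\exp(\operatorname{osc}_{\mathcal I}\ell)$, so $\bar{\mathbb E}(U_1/Y_1)^{20}\le C\rho$. Hölder's inequality bounds the expectation in (c) by $C\rho^{1/20-(2/3)(19/20)}=C\rho^{-7/12}$, which proves (c).

*Distant locations.* We have $\mathbb E_se^{(\ell_{s+\delta}-\ell_s)/2}=e^{-\rho\mathcal H(\delta)/2}$, where
$$
\mathcal H(\delta)=\iint\big(e^{k(t-\delta,y)/2}-e^{k(t,y)/2}\big)^2 .
$$
The function $\mathcal H$ is continuous. It is positive for $\delta\ne0$, because a nonzero kernel of compact support is not periodic. Fatou's lemma and (A2) give $\liminf_{\delta\to0}\mathcal H(\delta)/|\delta|>0$. Hence $\mathcal H(\delta)\ge\kappa|\delta|$ for $|\delta|\le2$.

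Cover $\{t\in[0,2]:|t-s|\ge\epsilon\}$ by $O(\rho)$ intervals of length at most $1/\rho$. By (5.2) and the Cauchy–Schwarz inequality, each satisfies $\mathbb E_s\sup_{\mathcal I}e^{(\ell_t-\ell_s)/4}\le Ce^{-\kappa\log^2\rho}$. So outside a negligible event,
$$
e^{\ell_t-\ell_s}\le\rho^{-5}\quad\text{for all }t\in[0,2]\text{ with }|t-s|\ge\epsilon. \tag{5.3}
$$

*Nearby locations.* Translate so that $s=0$. For $|\delta|\le\epsilon$, the difference $\ell_\delta-\ell_0$ is the sum of a jump part and a continuous part.

For $\delta>0$, the jump part adds $k_j^--k_j^+$ for each point with $\tau_j\le t<\tau_j+\delta$. For $\delta<0$, it adds $k_j^+-k_j^-$ for each point with $\tau_j+\delta\le t<\tau_j$. It therefore depends only on the restriction of $N$ to
$$
A=\{(t,y):|t-\tau_j(y)|\le\epsilon\text{ for some }j\}.
$$

Compare this restriction with independent Poisson fields, one for each $j$, of intensity $\rho e^{k_j^+}$ to the right of $\tau_j$ and $\rho e^{k_j^-}$ to the left. For marks whose jump points are more than $2\epsilon$ apart, the intensities near the jumps differ in total by $O(\rho\epsilon^2)$. By (A1) and Hölder's inequality, the other marks contribute a total mass $O(\rho\epsilon^{7/4})$ near the jumps. So, independently of $N$ on $A^c$, we can couple the fields to give the same jump part outside a negligible event.

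The continuous part is $-\int_0^\delta R(t')\,dt'$, where $R(t')=\int\dot k(t-t',y)\,N(dt,dy)$ and $\dot k$ is the derivative between jumps. The variance of $R(t')$ is $O(\rho)$. Its mean is $-\rho\,\mathsf d+O(\rho|t'|)$, where
$$
\mathsf d=-\iint\dot k\,e^k=\sum_j\int\big(e^{k_j^+}-e^{k_j^-}\big)d\mu .
$$
The last equality holds because $e^k=1$ at both ends of the line. By Minkowski's inequality, the supremum over $|\delta|\le\epsilon$ of the difference between the continuous part and $\mathsf d\rho\delta$ has $L^2$ norm $O(\epsilon\sqrt\rho+\rho\epsilon^2)$. It is therefore at most $\rho^{-1/10}$ outside a negligible event.

In the time scale $v=\rho\delta$, the jumps of the comparison fields together with the drift $\mathsf dv$ have exponent (2.2) on the right and $\psi(1-\theta)$ on the left. They define $X$. Outside a negligible event,
$$
\sup_{|v|\le\log^2\rho}\big|\ell_{s+v/\rho}-\ell_s-X_v\big|\le\rho^{-1/10}.
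$$

Discard three more negligible events: that $s$ is within $\epsilon$ of $0$ or $1$, that $S<1/\rho$, and the event in (4.1) with $L=\log^2\rho$. Distant locations then affect neither supremum. They contribute $O(\rho^{-4})$ both to $S$ and to $\rho\int_0^1e^{\ell_t-\ell_s}dt$. This and (5.3) prove (a), with $T=\int_Ak\,dN$ and $G=\ell_s-x-T$. The variable $G$ depends only on the translated field on $A^c$, so it is independent of $(T,X)$.

*The local limit theorem.* We have $\bar{\mathbb E}|T|=O(\rho\epsilon)$ and $x=\log m+O(\log\rho)$. Thus $G$ has mean $z\sigma\sqrt\rho+o(\sqrt\rho)$, variance asymptotic to $\rho\sigma^2$, and third absolute jump moment $O(\rho)$. This gives asymptotic normality.

The characteristic function of $G$ has modulus $\exp\{-\rho\iint_{A^c}(1-\cos\xi k)e^k\}$. The function $\xi^{-2}\iint_{A^c}(1-\cos\xi k)e^k$ converges uniformly to a continuous function, which is positive by (A3) and because $\sigma^2>0$. So on any bounded set of $\xi$ the modulus is at most $e^{-\kappa\rho\xi^2}$.

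Fourier inversion now gives the uniform local limit for integrable test functions with compactly supported Fourier transforms. The indicator of an interval lies between two such functions whose integrals are arbitrarily close. This is the usual proof of the theorem of Stone (1965), and it yields (b). ∎

### 5.2 The contribution of one block

Define a measure $Q$ on $(0,\infty)^2$ by
$$
\int F\,dQ=\int_0^\infty\mathbb E\,F\Big(y,\frac{yM}S\Big)\frac{dy}{y^2}.
$$
Its marginals are $Q(y>t)=1/t$ and $Q(u>t)=H/t$.

**Lemma 2.** *Let $F\ge0$ be measurable and continuous $Q$-almost everywhere, and suppose that for some $L$*
$$
F(y,u)\le L\big\{\min(y^2,1)+1(u>1/L)+y\,1(y>1,\ u\le L)\big\}.
$$
*Then $m\,\mathbb EF(Y_1,U_1)\to\int F\,dQ$. Also $\bar{\mathbb P}(t\le\log Y_1\le t+1)\le Cc$ for all $t$.*

*Proof.* Apply (5.1). Since $F/y\le L(2+Lu/y)$, the negligible event contributes $o(1)$ by Lemma 1(c).

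For $0<\eta\le1$, let $F_\eta(t)$ be the supremum of $F(y,u)/y$ over
$$
|\log y-t-\log S|\le2\eta,\qquad|\log u-t-\log M|\le2\eta .
$$
Outside the negligible event, and for large $\rho$,
$$
F(Y_1,U_1)/Y_1\le\sum_{j\in\mathbb Z}F_\eta(j\eta)\,1\{j\eta\le G+T<(j+1)\eta\}.
$$
Condition on $(T,X)$. By Lemma 1(b), the conditional probabilities of the events on the right, divided by $c$, are uniformly bounded, and each tends to $\eta$ in probability. The hypothesis on $F$ gives, uniformly in $\eta$,
$$
\eta\sum_jF_\eta(j\eta)\le C\{1+M/S+\log^+(S/M)\},
$$
and the right side is integrable. Let $\rho\to\infty$ and then $\eta\to0$. Dominated convergence gives $\limsup m\,\mathbb EF(Y_1,U_1)\le\int F\,dQ$.

For the lower bound, truncate $F$ so that $F/y$ is bounded, use infima in place of suprema, and then remove the truncation. The last assertion follows directly from Lemma 1(a) and (b). ∎

### 5.3 Proof of Theorem 1

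*The null limit.* Fix $\eta>0$ and let $E_i=\{\max(Y_i,U_i)>\eta\}$. Apply (5.1) to $E_1\cap E_2$. On $E_1$ we have $1/Y_1\le\eta^{-1}(1+U_1/Y_1)$, so the negligible event contributes $o(1)$. Outside it, $E_2$ implies $U_1>\eta\rho$. Since $m\,\mathbb P(U_1>L)\to H/L$ for every $L$,
$$
m\,\mathbb P(E_1\cap E_2)\le m\,\mathbb P(U_1>\eta\rho)+o(1)\to0 .
$$
These are the conditions for Poisson approximation of a 1-dependent array (Arratia, Goldstein and Gordon, 1989). With Lemma 2, they show that the points $(Y_i,U_i)$ converge, away from the origin, to a Poisson process $\{(y_i,u_i)\}$ of intensity $Q$.

Put $b_\rho=m\,\mathbb E(Y_1;Y_1\le1)$ and $Z_\rho=\sum_iY_i-b_\rho$. The centered sum of the terms $Y_i1(Y_i\le\eta)$ has variance at most $3m\,\mathbb E(Y_1^2;Y_1\le\eta)$, which tends to $3\eta$. Also $m\,\mathbb E(Y_1;\eta<Y_1\le1)\to\log(1/\eta)$. Hence, jointly with the point process, $Z_\rho$ converges in law to
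$$
Z=\lim_{\eta\to0}\Big\{\sum_iy_i1(y_i>\eta)-\log(1/\eta)\Big\}.
$$
This variable has the transform (3.2).

*The type II errors.* Let $\mathcal A$ be the acceptance event of any of the three tests. Its average probability under the alternative is $\mathbb E(\Lambda;\mathcal A)$. By (5.1), $cb_\rho=\bar{\mathbb P}(Y_1\le1)$. Therefore
$$
1-\pi=(1-\alpha)\big\{\bar{\mathbb P}(Y_1\le1)+c\,\mathbb E(Z_\rho\mid\mathcal A)\big\}. \tag{5.4}
$$
The first term is common to the three tests, and it tends to $\Phi(-z)$ by Lemma 1.

The limiting statistics have continuous distributions, so the critical values converge. The limiting acceptance events are
$$
\{Z\le q_\alpha\},\qquad\{\max_iu_i\le H/\lambda\},\qquad\{\max_iy_i\le1/\lambda\}.
$$

We check that $Z_\rho1_{\mathcal A}$ is uniformly integrable. The variable $Z_\rho^\circ=\sum_iY_i1(Y_i\le1)-b_\rho$ is bounded in $L^2$, and $Z_\rho\ge Z_\rho^\circ$. For the most powerful test, $Z_\rho$ is also bounded above on $\mathcal A$. For the scan, on $\mathcal A$ every $U_i$ is at most some fixed $t$, so for $L>1$
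$$
Z_\rho-Z_\rho^\circ\le L\,\#\{i:Y_i>1\}+\sum_iY_i\,1(Y_i>L,\ U_i\le t).
$$
The first term is bounded in $L^2$. By Lemma 2 the mean of the second tends to $\mathbb E\log^+\{tS/(LM)\}$, which is small for large $L$. For the block test the first term alone suffices.

Given $\max_iu_i\le t$, the limiting points form a Poisson process with $Q$ restricted to $\{u\le t\}$. Thus
$$
\mathbb E\big(Z\mid\max_iu_i\le t\big)=\lim_{\eta\to0}\Big\{\mathbb E\log^+\frac{tS}{\eta M}-\log\frac1\eta\Big\}=\log t-\mathbb E\log\frac MS .
$$
In the same way, $\mathbb E(Z\mid\max_iy_i\le t)=\log t$. So for the most powerful test, the scan and the block test, $\mathbb E(Z_\rho\mid\mathcal A)$ tends respectively to
$$
-\log\lambda-d(\alpha),\qquad-\log\lambda+D,\qquad-\log\lambda. \tag{5.5}
$$
Together with (5.4), this proves the theorem when $h=0$ and $m'=m$.

*Changing the coverage and the length.* The pair $(\rho+h,m')$ also satisfies (3.1), and its constant $c'$ is asymptotic to $c$. It remains to compare the first terms in (5.4).

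Under $\bar{\mathbb P}$, add a field of coverage $h$ with a signal at the same location, independent of $N$ given $s$. Let $\tilde\ell$ be its log likelihood ratio. By (5.2), outside a negligible event, $\tilde\ell$ oscillates by at most $\rho^{-1/10}$ on $[s-\epsilon,s+\epsilon]$ and by at most $\log\rho$ on $[0,1]$. In view of (5.3), the block integral $Y_1'$ for $(\rho+h,m')$ then satisfies
$$
\log Y_1'=\log Y_1+\tilde\ell_s-\omega+o(1).
$$
The variable $\tilde\ell_s$ is independent of $Y_1$, and it has a fixed distribution with mean $hJ$.

By Lemma 2, $c^{-1}\bar{\mathbb P}(t_1<\log Y_1\le t_2)$ tends to $t_2-t_1$ and is at most $C(1+t_2-t_1)$. Conditioning on $\tilde\ell_s$ and applying dominated convergence gives
$$
\bar{\mathbb P}(Y_1'\le1)-\bar{\mathbb P}(Y_1\le1)=c\,\{\omega-hJ+o(1)\}.
$$
This completes the proof. ∎

## 6. Analysis of the Level Term and the Extreme Cases

### 6.1 Proof of Theorem 3

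Among events of probability $1-\alpha=e^{-\lambda}$, the event $\mathcal A=\{Z\le q_\alpha\}$ is the almost surely unique minimizer of the conditional mean of $Z$. The event $\{\max_iy_i\le1/\lambda\}$ has the same probability and conditional mean $-\log\lambda$. It differs from $\mathcal A$, because $Z$ is unbounded above on it. So $d(\alpha)>0$.

For the upper bound, Jensen's inequality and (3.2) give
$$
-\lambda\,\mathbb E(Z\mid\mathcal A)<\log\big(e^{\lambda}\,\mathbb Ee^{-\lambda Z}\big)=\lambda\log\lambda+\gamma\lambda .
$$
This is the inequality $d(\alpha)<\gamma$.

By (3.2), $Z+\log\lambda$ is distributed as $Z(\lambda)/\lambda$, where $Z(\cdot)$ is the Lévy process with $Z(1)=Z$. Cramér's theorem gives, as $\lambda\to\infty$,
$$
\lambda^{-1}\log\mathbb P(Z+\log\lambda\le t)\to-e^{-t-\gamma}.
$$
Hence $q_\alpha+\log\lambda\to-\gamma$. Since $d(\alpha)\ge-\log\lambda-q_\alpha$, we conclude that $d(\alpha)\to\gamma$ as $\alpha\to1$.

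For small $\alpha$ we use Landau's (1944) density for $Z-1+\gamma$, which gives
$$
\mathbb P(Z-1+\gamma>q)=\int_0^\infty e^{-qt}\,t^{-t}\,\frac{\sin\pi t}{\pi t}\,dt .
$$
Expanding $t^{-t}=1-t\log t+O(t^2\log^2t)$ near zero and shifting $q$, we obtain
$$
\mathbb P(Z>q)=\frac1q+\frac{\log q}{q^2}+O\Big(\frac{\log^2q}{q^3}\Big).
$$
Integration by parts then gives, for some constant $c_0$,
$$
\mathbb E(Z;Z\le q)=\log q+c_0-\frac{2\log q+1}q+O\Big(\frac{\log^2q}{q^2}\Big).
$$
This implies $\mathbb E(Ze^{-\theta Z})=-\log\theta-\gamma+c_0+o(1)$ as $\theta\to0$. Comparison with the derivative of (3.2) shows that $c_0=0$.

Take $q=q_\alpha$. With errors $O(q^{-2}\log^2q)$,
$$
\mathbb E(Z\mid Z\le q)=\log q-\frac{\log q+1}q,\qquad-\log\lambda=\log q-\frac{\log q}q-\frac1{2q}.
$$
Subtracting gives $d(\alpha)=\alpha/2+O(\alpha^2\log^2\alpha)$. ∎

### 6.2 Proof of the Corollary

The bounds follow from Theorems 2 and 3, since the process with exponent (2.2) has no Brownian component. By Theorem 3, it suffices to show that the bounds on $D$ are sharp.

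Take $r=1$ in the mixture model. Then $X$ is a compound Poisson process with $N(-w^2/2,w^2)$ jumps, and $V$ is the maximum of the random walk with these steps.

- As $w\to\infty$, $\mathbb P(V>0)\le\sum_{n\ge1}\Phi(-w\sqrt n/2)\to0$, so $\chi\to1$.
- As $w\to0$, $V$ converges in law to a unit exponential, by the heavy traffic theorem of Kingman (1961). So $|\chi(\xi)|^2\to(1+\xi^2)^{-1}$.

By (4.8), dominated convergence applies in (3.3). It gives $D\to1-\gamma$ in the first case and $D\to\gamma-\frac12$ in the second.

Finally, consider the unmarked kernel $k(t)=L(1-t)1_{[0,1)}(t)$, which is not symmetric. Here $X$ has no positive jumps, so $V$ is a unit exponential and $\gamma_\phi=\gamma$. The process $\hat X$ has jumps of size $L$ at rate one and drift $-(e^L-1)$. The classical ruin probability at zero capital is therefore $\mathbb P(\hat V>0)=L/(e^L-1)$.

Formula (4.6) gives $\gamma_{\hat\phi}\le\mathbb E\hat V$, and $\mathbb E\max(V,\hat V)=\mathbb E(\hat V+e^{-\hat V})$. Hence (4.5) yields
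$$
D\le1-\mathbb Ee^{-\hat V}\le\frac L{e^L-1},
$$
which tends to zero as $L\to\infty$. ∎

## 7. Summary and Discussion

Under (A1)–(A3) and (3.1), the scan built from the true parameters is not the most powerful test, but it falls short by less than one nat. Equivalently, to the order of Theorem 1, it is more powerful than the best test for a region $e$ times as long. At small levels the factor for a symmetric signal lies essentially between $e^{\gamma-1/2}\approx1.08$ and $e^{1-\gamma}\approx1.53$. In the mixture model, the lower end is approached when single reads carry little information, and the upper end when they are decisive.

The two parts of the deficiency have different causes. The term $D$ is the cost of judging a peak by its height instead of its area. The term $d(\alpha)$ is the cost of ignoring all peaks but the largest. The block test avoids the first cost, which leaves about $\alpha/2$. Its asymptotic critical value $mc/\lambda$ is also simpler than that of the scan, because it does not involve $H$.

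Our results are asymptotic, and we have not examined their accuracy at the coverage of current experiments. They assume a constant baseline rate and a known kernel, so they do not cover maximization over $w$, $r$ or the length of the window. They also exclude continuous kernels, whose local field lives on a different scale, and lattice kernels such as the plain read count, for which Lemma 1(b) fails. We do not know whether a comparable universal bound holds when the shape of the signal must also be estimated.

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132**, 579–612.

Burnaev, E. V. and Golubev, G. K. (2017). On one problem in multichannel signal detection. *Probl. Inf. Transm.* **53**, 368–380.

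Burnashev, M. V. and Begmatov, I. A. (1990). On a problem of signal detection leading to stable distributions. *Theory Probab. Appl.* **35**, 556–560.

Chan, H. P. (2009). Detection of spatial clustering with average likelihood ratio test statistics. *Ann. Statist.* **37**, 3985–4010.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23**, 409–428.

Chan, H. P. and Zhang, N. R. (2007). Scan statistics with weighted observations. *J. Amer. Statist. Assoc.* **102**, 595–602.

Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* **20**, 1600–1619.

Engelke, S. and Ivanovs, J. (2016). A Lévy-derived process seen from its supremum and max-stable processes. *Electron. J. Probab.* **21**. arXiv:1405.3443.

Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. *Ann. Appl. Probab.* **26**, 2384–2418.

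Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783–801.

Kingman, J. F. C. (1961). The single server queue in heavy traffic. *Proc. Cambridge Philos. Soc.* **57**, 902–904.

Kyprianou, A. E. (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer, Heidelberg.

Landau, L. (1944). On the energy loss of fast particles by ionization. *J. Phys. (USSR)* **8**, 201–205.

Patie, P. and Savov, M. (2018). Bernstein-gamma functions and exponential functionals of Lévy processes. *Electron. J. Probab.* **23**. Theorem numbering as in arXiv:1604.05960.

Pollak, M. and Siegmund, D. (1985). A diffusion process and its applications to detecting a change in the drift of Brownian motion. *Biometrika* **72**, 267–280.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

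Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Statist.* **10**, 2641–2684.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8**, 22–46.

Siegmund, D. (2001). Is peak height sufficient? *Genet. Epidemiol.* **20**, 403–408.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546–551.

Zhang, N. R., Yakir, B., Xia, C. L. and Siegmund, D. (2014). Scanning a Poisson random field for local signals. arXiv:1406.3258.
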